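# Distributionally Robust Planning with $L_p$ Norms at a Cost Independent of the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for solving a robust Markov decision process (RMDP) from a generative model are at least linear in the number of actions $A$. We show that this dependence can be removed for $s$-rectangular $L_p$ uncertainty sets, $p<\infty$, with the customary radius $\sigma A^{1/p}$, provided the simulator remains available when decisions are made. No structure on the actions is assumed.

For $p\ge2$, fixed $\sigma$, $S$ states and effective horizon $H$, we compute the optimal robust value to accuracy $\varepsilon$ with $\widetilde O(SH^3/\varepsilon^2)$ simulator calls. We then execute an $\varepsilon$-optimal stationary policy with
$$\widetilde O\Big(\min\Big\{\frac H\varepsilon,\ \frac1\Gamma\sqrt{\frac H\varepsilon}\Big\}\Big)$$
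expected calls per decision, where $\Gamma\ge0$ is an explicit margin of the current state. Neither bound depends on $A$, even through logarithms. We prove that the cost per decision is optimal up to logarithmic factors, even if the optimal value is known. We also determine the optimal exponents for $1\le p<2$.

## 1 Introduction

An RMDP [Iyengar, 2005, Nilim and El Ghaoui, 2005] evaluates a policy against the worst transition kernel near a nominal one. In the $s$-rectangular model [Wiesemann et al., 2013], the actions at a state share one perturbation budget, and optimal policies may have to randomize. Following Yang et al. [2022], Clavier et al. [2024] give the $s$-rectangular $L_p$ ball the radius $\tilde\sigma=\sigma A^{1/p}$, so that it can be compared with the $sa$-rectangular ball of radius $\sigma$. Their upper bound is linear in $A$. Their $s$-rectangular lower bound concerns $p=\infty$, where the two models coincide.

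In standard and $sa$-rectangular MDPs, a factor $A$ is unavoidable, because one good action can hide among $A-1$ useless ones. For $p<\infty$, the rescaled radius defeats this argument. The adversary can afford to overwrite the transitions of any $\sigma^pA/2$ actions, so finding one good transition is of little use. This suggests a first question:

*Can an $s$-rectangular $L_p$ RMDP be solved without ever sampling most of its actions?*

The obstacle is the policy, which may need a carefully chosen probability for every action. However, an agent only has to draw from these probabilities, and need not know them. This leads to a second question:

*How many simulator calls does it take to draw one action from a near-optimal robust policy?*

| Result type | Reference | Distance | Calls in advance | Calls per decision |
|---|---|---|---|---|
| Upper bound | Yang et al. [2022] | $L_1$ | $S^2A^2H^4/\varepsilon^2$ | $0$ |
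| | Clavier et al. [2023] | $L_p$ | $SAH^4/\varepsilon^2$ | $0$ |
| | Clavier et al. [2024] | weighted $L_p$ | $SAH^2/\varepsilon^2$ | $0$ |
| | **This paper** | weighted $L_p$, $2\le p<\infty$ | $SH^3/\varepsilon^2$ | $\min\{H/\varepsilon,\ \Gamma^{-1}\sqrt{H/\varepsilon}\}$ |
| Lower bound | **This paper** | $L_p$, $2\le p<\infty$ | if at most $cAH/\varepsilon$ | $\min\{H/\varepsilon,\ \Gamma^{-1}\sqrt{H/\varepsilon}\}$ |

Table 1: Bounds for $s$-rectangular sets with fixed $\sigma$ and small $\varepsilon$, up to logarithms. Earlier bounds are quoted as stated and are not used in our proofs.

**Main contributions.**

- We answer the first question positively. The optimal value can be computed (Theorem 1), and a near-optimal policy executed (Theorem 2), at a cost independent of $A$.
- We answer the second question up to logarithms for every $1\le p<\infty$ (Theorems 2 and 3). For $p\ge2$ and a constant margin, the cost scales as $\varepsilon^{-1/2}$. The worst case over all margins is $\varepsilon^{-1}$.
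- On the technical side, we show that an error in a transition row affects its Lagrange multiplier by at most a shift of the target value plus a higher-order term (Lemma 1(c)). Randomizing the target then gives a sampler that needs no nondegeneracy assumption. The lower bound rests on a bound for second differences of adaptive experiments (Lemma 3).

## 2 Problem Formulation: Planning in Robust Markov Decision Processes

**Robust MDPs.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r(s,a)\in[0,1]$ is known, the nominal kernel $P^0$ is unknown, and $H=1/(1-\gamma)$ for the discount factor $\gamma$. Fix $1\le p<\infty$, $\sigma\in(0,1]$ and weights $0<w_i\le1$, and write $\|x\|^p=\sum_iw_i|x_i|^p$. The uncertainty set at state $s$ is
$$\mathcal U_s=\Big\{(Q_a)_a\in\Delta(\mathcal S)^{\mathcal A}:\ \sum_a\|Q_a-P^0_{s,a}\|^p\le A\sigma^p\Big\}.$$
The robust Bellman operators are
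$$\mathcal T^\pi V(s)=\min_{Q\in\mathcal U_s}\sum_a\pi(a|s)\big(r(s,a)+\gamma\langle Q_a,V\rangle\big),\qquad \mathcal TV(s)=\max_\pi\mathcal T^\pi V(s).$$
They are monotone $\gamma$-contractions, whose fixed points are the robust value $V^\pi$ and the optimal robust value $V^\star$ [Wiesemann et al., 2013].

**Planners.** A simulator call at $(s,a)$ returns an independent draw from $P^0_{s,a}$. A *planner* first runs a preprocessing phase. At each later decision, it receives a state and the output of that phase, makes fresh calls, and returns an action. All calls may be adaptive.

As in Kearns et al. [2002], nothing is retained between decisions. The planner therefore induces a stationary policy
$$\hat\pi(a|s)=\Pr(\text{it returns }a\text{ at }s\mid\text{preprocessing}).$$
It is *$\varepsilon$-accurate* if $\mathbb E\|V^\star-V^{\hat\pi}\|_\infty\le\varepsilon$. Its *decision cost* at $s$ is the expected number of calls in one decision there.

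**The margin.** An action of maximal reward secures $\underline u=\max_ar(s,a)+\gamma\min_iV(i)$ against every kernel. Define
$$\Gamma_V(s)=V(s)-\underline u,\qquad \Gamma^\star(s)=\Gamma_{V^\star}(s)\ge0 .$$

**Conventions.** Put $\kappa=\min\{p,2\}$, $\bar\varepsilon=\varepsilon/H$, $B=3/\sigma$ and $\mathrm{sp}(V)=\max V-\min V$. Constants $c,C$ depend on $p$ and $\sigma$. When $p<2$, those in the upper bounds also depend polynomially on $S$. The notation $\widetilde O$ hides logarithms in $S,H,1/\varepsilon,1/\delta$, but none in $A$.

## 3 Sampling from the Robust Policy

Fix $s$ and $V$, and write $P_a=P^0_{s,a}$ and $Z_a=r(s,a)\mathbf 1+\gamma V$. For $u\ge\underline u$, the cost of pushing action $a$ down to the *level* $u$, starting from a row $X$, is
$$g_a(X,u)=\min\{\|X-Q\|^p:\ Q\in\Delta(\mathcal S),\ \langle Q,Z_a\rangle\le u\}.\tag1$$
Let $\lambda_a(X,u)\ge0$ be a Lagrange multiplier of the last constraint, and put $G(u)=\frac1A\sum_ag_a(P_a,u)$. The minimax theorem gives the decomposition used by Ho et al. [2018, 2026]:
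$$\mathcal TV(s)=\min_{Q\in\mathcal U_s}\max_a\langle Q_a,Z_a\rangle=\min\{u\ge\underline u:\ G(u)\le\sigma^p\}.\tag2$$
The backup thus depends on the unknown rows only through an average over actions. We estimate this average by subsampling, and we draw actions in proportion to their multipliers by rejection sampling.

Let $\beta$ be the constant in (4) below. For a small constant $c$ and a large constant $C$, set
$$t=\frac{c\,\bar\varepsilon}{\log(2/\bar\varepsilon)},\qquad K=\lceil\log_2(1/t)\rceil,\qquad L=C\log(1/t),\qquad R_n=4\sqrt{S^{2/\kappa-1}L/n}.$$
Let $N$ be the least power of two with $\beta R_N^\kappa\le\sigma^pt/B$, and let $M=\lceil pB\sigma^{-p}t^{-1}\log(1/t)\rceil$.

**Algorithm 1 (one decision at state $s$, given $V$).** Put $\Gamma=\Gamma_V(s)$. If $\Gamma\le2(K+2)t$, return an action of maximal reward. Otherwise put
$$u_k=V(s)-kt,\qquad \Lambda=4p/\Gamma,\qquad D_n=16\beta R_n^{\kappa-1}/\Gamma,$$
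and run up to $M$ independent trials of the following form.

1. Draw $a$ uniformly from $\mathcal A$, $\xi$ uniformly from $[0,\Lambda]$, and $k\in\{1,\dots,K\}$ with probability proportional to $2^{-k}$.
2. For $n=1,2,4,\dots,N/2$, extend the sample from $(s,a)$ to size $n$, and let $\widehat P_n$ be its empirical law. Compute
$$\lambda_n^-=\lambda_a(\widehat P_n,u_k)-D_n,\qquad \lambda_n^+=\min\big\{\lambda_a(\widehat P_n,u_k)+D_n,\ \ \lambda_a(\widehat P_n,u_{k+1})+\beta R_n^\kappa/t\big\}.$$
If $\xi\le\lambda_n^-$, accept. Otherwise, if $\xi>\lambda_n^+$, reject. Either outcome ends the trial.
3. If the trial is still undecided, extend the sample to size $N$, and accept exactly when $\xi\le\lambda_a(\widehat P_N,u_k)$.

Stop at the first acceptance and return its action. If there is none, return any action.

## 4 Theoretical guarantees

### 4.1 Computing the optimal value

**Theorem 1 (Upper bound for the value).** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm that makes $\widetilde O(SH^3/\varepsilon^2)$ calls and, with probability at least $1-\delta$, returns $V$ with*
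$$V\le\mathcal TV,\qquad V^\star-\varepsilon\le V\le V^\star,\qquad \mathrm{sp}(V)\le B.$$

For $p\ge2$, the dependence on $S$ and $\varepsilon$ is optimal up to logarithms (Appendix 7).

### 4.2 Executing a near-optimal policy

Define the following rate, reading the minimum as $1$ when $\Gamma\le0$:
$$m(\bar\varepsilon,\Gamma)=\bar\varepsilon^{-2/\kappa}\min\Big\{1,\ \frac{\bar\varepsilon^{\,1-1/\kappa}}{\Gamma}\Big\}.\tag3$$

**Theorem 2 (Upper bound per decision).** *Let $\varepsilon\in(0,1)$, $V\le\mathcal TV$ and $\mathrm{sp}(V)\le B$. The policy $\hat\pi$ induced by Algorithm 1 satisfies $V^{\hat\pi}\ge V-\varepsilon$. Its decision cost at each state $s$ is $\widetilde O\big(m(\bar\varepsilon,\Gamma_V(s))\big)$.*

**Corollary 1.** *For $\varepsilon\in(0,1)$, there is an $\varepsilon$-accurate planner with $\widetilde O(SH^3/\varepsilon^2)$ preprocessing calls and decision cost $\widetilde O(m(\bar\varepsilon,\Gamma^\star(s)-\varepsilon))$. With $\widetilde O(SH^5/\varepsilon^2)$ preprocessing calls, the decision cost becomes $\widetilde O(m(\bar\varepsilon,\Gamma^\star(s)))$, and it is $O(1)$ wherever $\Gamma^\star(s)=0$.*

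**Theorem 3 (Lower bound per decision).** *Take unit weights, $1\le p<\infty$ and $\sigma\le1/16$. There is $c=c(p,\sigma)>0$ such that the following holds for all $A\ge8$, $\gamma\in[1/2,1)$, $\bar\varepsilon\le c$ and $0\le\Gamma\le c$.*

*There is a finite family of three-state RMDPs with common rewards, a common $V^\star$, and $\Gamma^\star(0)\ge\Gamma$. Any planner that is $\varepsilon$-accurate on this family and makes at most $cA\bar\varepsilon^{-2/\kappa}$ preprocessing calls has decision cost at least $c\,m(\bar\varepsilon,\Gamma)$ at state $0$ of some member.*

- **Optimal exponents.** Among planners whose preprocessing does not grow with $A$, the optimal decision cost is as follows, up to logarithms.

| | $1\le p\le2$ (fixed $S$) | $2\le p<\infty$ |
|---|---|---|
| Constant margin | $(H/\varepsilon)^{3/p-1}$ | $(H/\varepsilon)^{1/2}$ |
| Worst case | $(H/\varepsilon)^{2/p}$ | $H/\varepsilon$ |

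- **Where the square root comes from.** For $p\ge2$ and a constant margin, the multipliers are needed to accuracy $\sqrt{\bar\varepsilon}$. Estimating one that well takes about $1/\bar\varepsilon$ calls. Rejection sampling only compares it with a random threshold, and the comparison is that close with probability about $\sqrt{\bar\varepsilon}$. By Corollary 1, the rate $\widetilde O(\varepsilon^{-1/2})$ holds on every fixed RMDP as $\varepsilon\to0$.

- **Comparison with prior work.** The earlier methods in Table 1 output a table of probabilities and need no simulator afterwards. A table has decision cost zero, so Theorem 3 shows that it always costs $\Omega(A)$ calls. Our total for preprocessing and an episode of $\widetilde O(H)$ decisions is $\widetilde O(SH^3/\varepsilon^2)$. For $p\ge2$ and fixed $\sigma$, this is smaller than the best earlier bound in Table 1 by a factor of order $A/H$.

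## 5 Conclusion

With the radius $\sigma A^{1/p}$, an $s$-rectangular RMDP can be solved to any accuracy at a simulation cost independent of $A$. The optimal cost of one decision is given by (3). We have not determined the optimal dependence of the preprocessing on $H$, of either phase on $\sigma$, or of either phase on $S$ when $p<2$.

## 6 Other related works

**Large problems.** Sparse sampling [Kearns et al., 2002] and its entropy-regularized refinement [Grill et al., 2019] remove the dependence on $S$, but not on $A$. Li et al. [2025] obtain bounds linear in $SA$ for $s$-rectangular divergence sets. Wang [2026] avoids the joint action space of a robust game, but retains the individual action counts. Infinite-armed bandit algorithms avoid the action count by competing with a quantile of the arms [Aziz et al., 2018], whereas our benchmark is the true optimum.

**Borrowed tools.**

- Kumar et al. [2023] show that optimal $L_p$ policies are proportional to powers of positive advantages when the nonnegativity constraints are inactive. We keep these constraints.
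- The span bound follows Shi et al. [2023] and Clavier et al. [2024], and the monotone iteration follows Sidford et al. [2018].
- Our estimator of $G$ is an antithetic multilevel estimator [Giles, 2008, Blanchet and Glynn, 2015]. Levy et al. [2020] used such estimators to make robust optimization independent of the size of the data set.
- Refining bounds until they separate from a uniform variable is classical [Devroye, 1986], and Bardenet et al. [2014] do so with confidence intervals.
- The closest precedent for acting on means without learning them is the work of Dughmi et al. [2017], who use Bernoulli factories [Nacu and Peres, 2005] to sample from a softmax.

## 7 Discussion of the hypotheses

- *What does the adversary know?* It knows the nominal kernel, the preprocessing data and $\hat\pi$. It does not see the fresh calls of the current decision, just as it does not see the coin flips of any stochastic policy.
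- *Is the scaling of the radius essential?* Yes. Our constants are polynomial in $\sigma^{-p}=A/\tilde\sigma^p$, so the results are informative when the budget $\tilde\sigma^p$ grows with $A$.
- *Is $S/\varepsilon^2$ necessary in Theorem 1?* Yes. Take unit weights, $\sigma\le1/4$, $\gamma\ge1/2$ and identical actions. State $0$ is absorbing with reward $0$. State $1$ has reward $1/2$ and leads to $0$. Every other state $i$ has reward $1$ and leads to $1$ with probability $\mu_i\in[1/4,3/4]$, and otherwise to $0$. The adversary only moves mass from $1$ to $0$, so $V^\star(i)=1+\gamma(\mu_i-2^{-1/p}\sigma)/2$. Estimating $V^\star$ therefore estimates $S-2$ unrelated Bernoulli means to accuracy $4\varepsilon$.

## 8 Preliminaries

There is $\beta=\beta(p)\ge1$ such that, whenever $\|y\|_\infty\le1$, $\|E\|_\infty\le3$ and $v$ is a subgradient of $\|\cdot\|^p$ at $y$,
$$\|y+E\|^p\le\|y\|^p+\langle v,E\rangle+\beta\|E\|_\kappa^\kappa.\tag4$$
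This holds coordinatewise: by Taylor's theorem for $p\ge2$, by Hölder continuity of the derivative for $1<p<2$, and by the triangle inequality for $p=1$.

The empirical law of $n$ draws from $P$ satisfies $\mathbb E\|\widehat P_n-P\|_2^2\le1/n$. McDiarmid's inequality and $\|x\|_\kappa\le S^{1/\kappa-1/2}\|x\|_2$ then give, for every $x\ge1$,
$$\Pr\Big(\|\widehat P_n-P\|_\kappa>2\sqrt{S^{2/\kappa-1}x/n}\Big)\le e^{-x}.\tag5$$

If $\mathrm{sp}(V)\le B$, then $G$ is convex, nonincreasing, and zero from $\underline u+B$ on. Hence
$$G(u+t)\le(1-t/B)\,G(u)\qquad(u\ge\underline u,\ 0\le t\le B).\tag6$$

Now fix an action and drop its index. Define the dual function
$$h(X,\ell,u)=\min_{Q\in\Delta(\mathcal S)}\big\{\|X-Q\|^p+\ell(\langle Q,Z\rangle-u)\big\}.$$
It is concave in $\ell$, and it is at most $g(X,u)$ when $\ell\ge0$.

**Lemma 1 (Stability of multipliers).** *Let $X,Y\in\Delta(\mathcal S)$, $R=\|X-Y\|_\kappa$ and $u>\underline u$. Then:*

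*(a) $h(Y,\lambda(X,u),u)\ge g(Y,u)-\beta R^\kappa$.*

*(b) $\lambda(X,u)\le 2p/(u-\underline u)$ and $|\lambda(X,u)-\lambda(Y,u)|\le8\beta R^{\kappa-1}/(u-\underline u)$.*

*(c) If $0<t<u-\underline u$, then $\lambda(X,u)\le\lambda(Y,u-t)+\beta R^\kappa/t$.*

*Proof.* Let $Q^*$ solve (1) at $X$, and write $\lambda=\lambda(X,u)$. The constraints are polyhedral, so the KKT conditions hold. Thus there is a subgradient $v=v(X)$ of $\|\cdot\|^p$ at $X-Q^*$ such that $Q^*$ minimizes $\langle\lambda Z-v,\cdot\rangle$ on the simplex, and $\lambda(\langle Q^*,Z\rangle-u)=0$. Note that $\|v\|_\infty\le p$.

For any vector $W$ and any $Q\in\Delta(\mathcal S)$,
$$\|W-Q\|^p\ge g(X,u)+\langle v,W-X\rangle+\langle v,Q^*-Q\rangle,\qquad \langle v,Q^*-Q\rangle\ge\lambda(u-\langle Q,Z\rangle).$$
Combine these with (4) and $g(W,u)\le\|W-Q^*\|^p$. For $\|W-X\|_\infty\le3$ we get
$$g(X,u)+\langle v,W-X\rangle\le h(W,\lambda,u)\le g(W,u)\le g(X,u)+\langle v,W-X\rangle+\beta\|W-X\|_\kappa^\kappa.\tag7$$
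Taking $W=Y$ proves (a).

For (c), part (a) gives
$$g(Y,u-t)\ge h(Y,\lambda,u)+\lambda t\ge g(Y,u)-\beta R^\kappa+\lambda t.$$
Part (a) with both rows equal to $Y$, at level $u-t$, similarly gives $g(Y,u)\ge g(Y,u-t)-t\lambda(Y,u-t)$. Adding the two inequalities proves (c).

For (b), the KKT conditions say that
$$\lambda(Z_j-Z_i)\le v_j-v_i\quad\text{for all }i,\text{ whenever }Q^*_j>0.\tag8$$
Let $o$ be a coordinate minimizing $Z$, so that $Z_o\le\underline u$. If $\lambda>0$, then $\langle Q^*,Z\rangle=u$, and some $j$ in the support of $Q^*$ has $Z_j\ge u$. Taking $i=o$ in (8) proves the first bound. For $p=1$, the second bound follows from the first.

Let $p>1$, so that $v_i$ has the sign of $X_i-Q^*_i$. If $v\ne0$, some $v_j$ is negative, and hence $Q^*_j>0$. Then (8) gives $v_o\le v_j<0$, so $Q^*_o>0$. Applying (8) again gives $v_i-v_o\le\lambda(Z_i-Z_o)$ for all $i$, which also holds when $v=0$. Consequently
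$$\lambda(X,u)=\max_{j:\,Z_j\ge u}\frac{(v_j-v_o)_+}{Z_j-Z_o},\tag9$$
with the empty maximum equal to zero.

Finally, put $W=X\pm Re_i$. Applying the lower bound in (7) at $X$ and then at $Y$ gives
$$g(W,u)\ge g(Y,u)+\langle v(Y),X-Y\rangle\pm Rv_i(X).$$
The upper bound in (7) at $Y$ gives
$$g(W,u)\le g(Y,u)+\langle v(Y),X-Y\rangle\pm Rv_i(Y)+\beta(2R)^\kappa.$$
So $\|v(X)-v(Y)\|_\infty\le4\beta R^{\kappa-1}$, and (9) completes the proof. ∎

## 9 Proof of the upper bounds: Theorems 1 and 2

### 9.1 Proof of Theorem 1

**Lemma 2.** *Let $\mathrm{sp}(V)\le B$ and $t\in(0,1)$. With $\widetilde O(t^{-2})$ calls one can find a number in $[\mathcal TV(s)-3t,\ \mathcal TV(s)]$, with probability at least $1-\delta$.*

*Proof.* We first estimate $G(u)$, for a given $u>\underline u$, to accuracy $\alpha=\sigma^pt/B$.

Draw a uniform action $a$ and $2^j$ transitions from it. Let $\widehat P$ be their empirical law, and let $\widehat P',\widehat P''$ be those of the two halves. Put $Y_0=g_a(\widehat P,u)\in[0,2]$, and for $j\ge1$ put
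$$Y_j=g_a(\widehat P,u)-\tfrac12g_a(\widehat P',u)-\tfrac12g_a(\widehat P'',u).$$
When (7) is applied at $\widehat P$, the linear terms cancel, so $|Y_j|\le\beta\|\widehat P'-\widehat P\|_\kappa^\kappa$. By (5), $\mathbb EY_j^2\le C2^{-j\kappa}\le C2^{-j}$.

The sum $\sum_{j=0}^J\mathbb EY_j$ telescopes to $\mathbb Eg_a(\widehat P_{2^J},u)$. By (7) at $P_a$, this differs from $G(u)$ by at most $C2^{-J\kappa/2}$. Choose $2^J=O(\alpha^{-2})$ so that this bias is at most $\alpha/2$.

For each $j$, average $\lceil C(J+1)2^{-j}\alpha^{-2}\rceil$ independent copies of $Y_j$, and add the averages. The variance is at most $\alpha^2/16$ and the cost is $\widetilde O(\alpha^{-2})$. By Chebyshev's inequality, the error exceeds $\alpha$ with probability at most $1/4$. Taking the median of logarithmically many repetitions gives the required confidence.

Now bisect $[\underline u,\underline u+B]$, maintaining an interval $[l,l']$ with $l-t\le\mathcal TV(s)\le l'+t$. Estimate $G$ at the midpoint $u$.

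- If the estimate exceeds $\sigma^p$, then $G(u)>(1-t/B)\sigma^p\ge G(\mathcal TV(s)+t)$ by (2) and (6). So we may set $l=u$.
- Otherwise, $G(u+t)\le(1-t/B)(1+t/B)\sigma^p\le\sigma^p$. So we may set $l'=u$.

Return $l-t$ once $l'-l\le t$. ∎

The adversary may mix every row, with weight $\sigma/2$, with the point mass at a minimizer of $V$. Hence $\mathrm{sp}(\mathcal TV)\le1+(1-\sigma/2)\,\mathrm{sp}(V)$, and so $\mathrm{sp}(\mathcal T^k0)\le2/\sigma$ for all $k$.

Set $V_0=0$ and $V_{k+1}=\max\{V_k,\widetilde{\mathcal T}V_k\}$. Here $\widetilde{\mathcal T}V_k$ is computed at each state by Lemma 2, with fresh samples and $t=\varepsilon/(6H)$. If all estimates succeed, monotonicity and induction give
$$V_k\le\mathcal TV_k,\qquad \mathcal T^k0-3Ht\le V_k\le\mathcal T^k0.$$
In particular $\mathrm{sp}(V_k)\le2/\sigma+1/2\le B$, as Lemma 2 requires.

After $k=\lceil H\log(2H/\varepsilon)\rceil$ iterations, $V^\star-\varepsilon\le V_k\le V^\star$. The total cost is $\widetilde O(Sk/t^2)=\widetilde O(SH^3/\varepsilon^2)$. A union bound over the $Sk$ estimates finishes the proof. ∎

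### 9.2 Proof of Theorem 2

Fix $s$, with the parameters of Section 3. If $\Gamma\le2(K+2)t$, no call is made and $\mathcal T^{\hat\pi}V(s)\ge\underline u\ge V(s)-2(K+2)t$.

Assume otherwise. Then $u_k\ge\underline u+\Gamma/2$ for all $k\le K+2$. By Lemma 1(b), all multipliers at these levels are at most $\Lambda$. Also $\Lambda\le p/t$.

**First step: an ideal sampler.** Suppose that every trial skips directly to line 3, and that the number of trials is unlimited. The resulting policy is $\pi^\circ(a)\propto\ell_a$, where
$$\ell_a=\mathbb E\big[\lambda_a(\widehat P_N,u_k)\mid a\big].$$
A trial accepts with probability $\bar\ell/\Lambda$, where $\bar\ell=\frac1A\sum_a\ell_a$.

Since $V(s)\le\mathcal TV(s)$, equation (2) gives $G(u)>\sigma^p$ for $\underline u\le u<V(s)$. By (6), $G(u_1)\ge\sigma^p(1+t/B)$. Using concavity in $\ell$, the order $u_K\le u_k\le u_1$, and Lemma 1(a), we get
$$h_a(P_a,\ell_a,u_K)\ge\mathbb E\,h_a\big(P_a,\lambda_a(\widehat P_N,u_k),u_k\big)\ge g_a(P_a,u_1)-\beta R_N^\kappa .$$
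By the choice of $N$, the average of the right side over $a$ is at least $\sigma^p$. By the definition of $h_a$, every family of rows $(Q_a)$ therefore satisfies
$$\frac1A\sum_a\ell_a\big(\langle Q_a,Z_a\rangle-u_K\big)\ \ge\ \sigma^p-\frac1A\sum_a\|Q_a-P_a\|^p.\tag{10}$$
Taking $Q_a=P_a$ gives $\bar\ell\ge\sigma^p/B$. Letting $Q$ range over $\mathcal U_s$ gives $\mathcal T^{\pi^\circ}V(s)\ge u_K$.

**Second step: coupling with Algorithm 1.** Imagine that all $N$ samples of each trial are drawn in advance. Call a trial *good* if $\|\widehat P_n-\widehat P_N\|_\kappa\le R_n$ for all dyadic $n\le N$. In a good trial, Lemma 1(b) and (c) give
$$\lambda_n^-\le\lambda_a(\widehat P_N,u_k)\le\lambda_n^+.$$
So its outcome is that of the ideal trial.

Both $M$ and $N$ are polynomial in $1/t$. By (5) and the choice of $L$, the first $M$ trials are all good except with probability at most $t/(MN)$. The ideal sampler rejects $M$ times in a row with probability at most $t$. Hence $\hat\pi(\cdot|s)$ and $\pi^\circ$ are within total variation distance $2t$.

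The entries of the vectors $Z_a$ lie in an interval of length $1+B$. In all cases we obtain
$$\mathcal T^{\hat\pi}V\ge V-2(K+B+2)t\ge V-\bar\varepsilon .$$
Iterating $\mathcal T^{\hat\pi}$ gives $V^{\hat\pi}\ge V-\varepsilon$.

**Third step: the cost.** A trial continues past size $n$ only if $\lambda_n^-<\xi\le\lambda_n^+$. This has probability at most $2D_n/\Lambda$.

For a bound that does not involve the margin, apply Lemma 1(c) once more. In a good trial,
$$\lambda_n^+\le\lambda_a(\widehat P_N,u_{k+2})+2\beta R_n^\kappa/t.$$
Shifting $k$ by two changes its probability by a factor of four, and $\Pr(k\ge K-1)\le6t$. Therefore
$$\mathbb E\,\lambda_a(\widehat P_N,u_{k+2})\le4\bar\ell+6t\Lambda\le4\bar\ell+6p.$$
This estimate is the reason for randomizing the level.

The ideal sampler uses $\Lambda/\bar\ell$ trials in expectation. The event that one of the first $M$ trials is not good contributes at most $1$ to the expected cost. By Wald's identity, the decision cost is at most
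$$1+\frac\Lambda{\bar\ell}+\frac1{\bar\ell}\sum_{n<N\text{ dyadic}}n\,\min\big\{2D_n,\ 4\bar\ell+6p+2\beta R_n^\kappa/t\big\}.$$
Recall that $\bar\ell\ge\sigma^p/B$ and $R_N^\kappa=O(t)$. Both $nR_n^{\kappa-1}$ and $nR_n^\kappa$ are nondecreasing in $n$. So the last term is
$$\widetilde O\big(N\min\{t^{1-1/\kappa}/\Gamma,\ 1\}\big).$$
The same bound covers $\Lambda=O(\min\{1/\Gamma,1/t\})$. Since $N=\widetilde O(t^{-2/\kappa})$, the theorem follows. ∎

### 9.3 Proof of Corollary 1

Apply both theorems with accuracy $\varepsilon/3$ and $\delta=t/(MN)$. If preprocessing fails, the error is at most $H$ and a decision uses at most $MN$ calls, so both contributions are negligible. If it succeeds, $\Gamma_V\ge\Gamma^\star-\varepsilon$. This proves the first claim.

For the second, run Theorem 1 with accuracy $t$, so that $|\Gamma_V-\Gamma^\star|\le t$ on success. Algorithm 1 then makes no call where $\Gamma^\star(s)=0$. Wherever it does make calls, $\Gamma_V(s)\ge\Gamma^\star(s)/2$. ∎

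## 10 Proof of Theorem 3

The optimal probability of an action has a kink as a function of its transition row. We show that a near-optimal policy must reproduce this kink, and that a sampler making few calls cannot.

### 10.1 Construction of the hard instances

We will fix a small constant $\theta_0\le2^{-p-1}$, and then a small constant $c_1$. Define $\rho,\eta,\theta,d,u$ by
$$\rho=32\bar\varepsilon=c_1\theta_0\eta^\kappa,\qquad \theta=\max\{16\Gamma,\ \theta_0\eta^{\kappa-1}\},\qquad d=\theta\eta,\qquad u=\theta/2 .$$
If $c$ is small, then $\eta$ is as small as we need and $\theta\le\theta_0$. Note that $\rho\le c_1d$.

The states are $0,1,2$. Let $z=(0,\theta,1)$. In this section, $g$ denotes the cost (1) with $z$ in place of $Z_a$.

**Test rows.** For $p\le2$, put $y^\circ=0$ and $\lambda_0=0$. For $p>2$, put
$$y_i^\circ=\tfrac\sigma4\,\mathrm{sgn}(z_i-\omega)\,|z_i-\omega|^{1/(p-1)},\qquad\lambda_0=p(\sigma/4)^{p-1},$$
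where $\omega$ is chosen so that $\sum_iy^\circ_i=0$. This sum is positive at $\omega=2^{-p}$ and negative at $\omega=1$. Hence $y_2^\circ>0$ and $|y_1^\circ|\ge\sigma/32$ when $p>2$.

In both cases, $\lambda_0(z-\omega\mathbf 1)$ is a subgradient of $\|\cdot\|^p$ at $y^\circ$, where $\omega$ is arbitrary for $p\le2$. For $x\in\{\eta,-\eta,-3\eta\}$, let
$$P^x=(\tfrac12-x,\ \tfrac12+x,\ 0)+y^\circ .$$

Write $g^\circ=\|y^\circ\|^p$. For $|\zeta|\le2d$ and $\phi=\theta x-\zeta$, we claim that
$$0\le g(P^x,u+\zeta)-g^\circ-\lambda_0\phi\le\begin{cases}C\phi^2&\text{if }\phi\le0,\\ C(\phi/\theta)^\kappa&\text{if }\phi>0,\end{cases}\tag{11}$$
and that
$$g(P^\eta,u)\ge g^\circ+\lambda_0d+c_0\eta^\kappa.\tag{12}$$
Here $C$ and $c_0>0$ do not depend on $\theta_0$ or $c_1$.

For the lower bounds, let $Q$ be feasible and put $y=P^x-Q$. The vector $y-y^\circ$ has sum zero and satisfies $\langle z,y-y^\circ\rangle\ge\phi$. The subgradient inequality gives the left side of (11).

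In the setting of (12), feasibility forces $Q_1\le1/2$, so $y_1-y_1^\circ\ge\eta$. The subgradient inequality then has slack in this coordinate. The slack is at least $\eta^p$ if $p\le2$, and at least a constant times $|y_1^\circ|^{p-2}\eta^2$ if $p>2$. This proves (12).

For the upper bound in (11), apply (4) to the following feasible perturbations.

- If $\phi>0$, take $y=y^\circ+(\phi/\theta)(e_1-e_0)$.
- If $\phi\le0$ and $p>2$, take $y=y^\circ+\phi(e_2-e_0)$.
- If $\phi\le0$ and $p\le2$, take $y=0$.

**Actions at state $0$.** Form $b=\lfloor A/8\rfloor$ blocks, each consisting of two pairs of actions. In each block, one pair is *flat*, with both rows equal to $P^{-\eta}$. The other pair is *tilted*, with rows $P^\eta$ and $P^{-3\eta}$ in either order. Each block thus has four configurations, and the family consists of all combinations. Put $\tau_j=1$ if the first pair of block $j$ is tilted, and $\tau_j=-1$ otherwise.

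The remaining actions, at least $A/2$ of them, are *fillers* with row $(1-\mu,0,\mu)$. We choose $\mu$ as follows. A test row costs at most $\sigma^p$ at level $u$, as $Q=(\frac12,\frac12,0)$ shows. The cost of a filler is continuous in $\mu$, is zero at $\mu=0$, and is at least $8^{-p}\ge2\sigma^p$ at $\mu=1/4$. So some $\mu\le1/4$, common to the whole family, satisfies
$$\sum_ag(P_a,u)=A\sigma^p.\tag{13}$$

Lowering the level of a filler from $u$ to $u-\rho$ raises its cost by at most $2p\rho$. Indeed, its optimal $Q$ has $Q_0\ge1-\mu$, since otherwise returning surplus mass to state $0$ would lower both the cost and the level. Thus $Q_1\le1/4$. Moving mass $\min\{\rho,Q_2\}$ from state $2$ to state $0$ gives a level of at most $\max\{u-\rho,\theta/4\}=u-\rho$.

**Rewards and values.** At states $1$ and $2$, every action leads to state $0$. The rewards depend only on the state: $r(0)=\frac12-\frac{\gamma u}4$, and $r(i)=\frac12+\frac{z_i}4$ for $i=1,2$.

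By (2), (6) and (13), the vector $\frac H2\mathbf 1+\frac z4$ is a fixed point of $\mathcal T$, so it equals $V^\star$. In particular $\Gamma^\star(0)=\gamma\theta/8\ge\Gamma$.

For a policy $\pi$, define
$$\mathrm{gap}(\pi)=u-\min_{Q\in\mathcal U_0}\sum_a\pi(a|0)\langle Q_a,z\rangle\ \ge0 .$$
Let the adversary use a minimizer at state $0$ and the nominal kernel elsewhere. The Bellman residual of $V^\star$ is then $\gamma\,\mathrm{gap}(\pi)/4$ at state $0$ and zero elsewhere. State $0$ is visited at least every second step, so its discounted occupancy is at least $H/2$. Therefore
$$V^\star(0)-V^\pi(0)\ge H\,\mathrm{gap}(\pi)/16.\tag{14}$$

### 10.2 Establishing the lower bound

**Step 1: a good policy favors tilted pairs.** Let $\mathcal J$ be any set of at least $b/2$ blocks. Within these blocks, let the adversary aim at level $u+d-\rho$ on tilted pairs and at level $u-d-\rho$ on flat pairs. On all other actions, let it aim at level $u-\rho$.

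For a block in $\mathcal J$, the four values of $\phi$ change from $(d,-3d,-d,-d)$ to $(\rho,\ \rho-4d,\ \rho,\ \rho)$. By (11) and (12), its cost falls by at least
$$c_0\eta^\kappa-4\lambda_0\rho-3C(\rho/\theta)^\kappa-16Cd^2\ \ge\ c_0\eta^\kappa/2,$$
provided $\theta_0$ and $c_1$ are small.

For any other test row, convexity in the level and (11) bound the increase in cost by
$$\frac\rho d\,\big[g(P^x,u-d)-g(P^x,u)\big]\le\lambda_0\rho+c_1C(2\eta)^\kappa.$$
For a filler, the increase is at most $2p\rho$. The increases total $O(c_1A\eta^\kappa)$, while the savings are at least $c_0A\eta^\kappa/64$. For small $c_1$, equation (13) shows that the new levels are affordable.

Let $X_j$ be the probability that $\pi(\cdot|0)$ gives to the first pair of block $j$, minus the probability that it gives to the second. We have shown that every policy satisfies
$$\mathrm{gap}(\pi)\ge\rho-d\sum_{j\in\mathcal J}\tau_jX_j.\tag{15}$$

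**Step 2: preprocessing leaves many blocks hidden.** Draw the configurations independently and uniformly. Any two test rows have KL divergence at most $C\eta^2$. Take $N_0=\lfloor c_2\eta^{-2}\rfloor$ with $c_2$ small, and consider the first $N_0$ preprocessing samples of each action in a block. By Pinsker's inequality, their four possible joint laws are pairwise within total variation distance $0.01$. These laws therefore share a common component of mass $0.97$.

We may thus generate the data as follows. Declare each block *blank* with probability $0.97$, independently of its configuration. Draw these initial samples from the normalized common component if the block is blank, and from the normalized remainder otherwise.

Call a block *hidden* if it is blank and receives at most $N_0$ preprocessing calls. Let $\mathcal J$ be the set of hidden blocks. Condition on the blank flags, the preprocessing transcript and the preprocessing randomness. The likelihood factorizes over blocks, and the factor of a hidden block does not depend on its configuration. So the hidden configurations remain uniform and independent of each other and of the rest.

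By Markov's inequality, at most $b/4$ blocks are not blank, with probability at least $0.88$. For small $c$, the preprocessing budget is at most $bN_0/4$. Hence $|\mathcal J|\ge b/2$ with probability at least $0.88$.

**Step 3: a short experiment has small second differences.**

**Lemma 3.** *Run an adaptive sampling algorithm on three systems of rows, labeled $+$, $-$ and $0$, where each row of system $0$ is the average of the corresponding rows of the other two. Suppose it stops almost surely under $+$ and under $-$. Then, summing over finite transcripts,*
$$\sum\big|\mathbb P_++\mathbb P_--2\mathbb P_0\big|\le2\,\mathrm{KL}(\mathbb P_+\|\mathbb P_-).$$

*Proof.* The probability of a transcript is a product of factors for the algorithm's choices, which are common to the three systems, and factors for the answers. Applying the AM–GM inequality to each answer gives $\sqrt{\mathbb P_+\mathbb P_-}\le\mathbb P_0$ on every transcript. Hence
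$$|\mathbb P_++\mathbb P_--2\mathbb P_0|\le\big(\sqrt{\mathbb P_+}-\sqrt{\mathbb P_-}\big)^2+2\big(\mathbb P_0-\sqrt{\mathbb P_+\mathbb P_-}\big).$$
Since $\sum\mathbb P_0\le1$, the right side sums to at most $2\sum(\sqrt{\mathbb P_+}-\sqrt{\mathbb P_-})^2$. This is at most $2\,\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$. ∎

We may assume that the decision cost is finite on the whole family. Fix a hidden block $j$, and condition also on all other configurations. Let $T_j$ be the number of calls to this block in one decision at state $0$, and include the returned action in the transcript.

The two configurations with $\tau_j=1$ average to the system in which both pairs are flat. So do the two configurations with $\tau_j=-1$. Apply Lemma 3 to each of these pairs of configurations and subtract, so that the common law $\mathbb P_0$ cancels. By the chain rule, each KL divergence is at most $C\eta^2$ times the expected value of $T_j$ in the corresponding configuration. Under the conditioning, this gives
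$$\mathbb E[\tau_jX_j]\le C\eta^2\,\mathbb ET_j.\tag{16}$$

**Step 4: combining the bounds.** Let $\bar m$ be the decision cost at state $0$, averaged over the family. Use (15) on the event $|\mathcal J|\ge b/2$, and $\mathrm{gap}\ge0$ elsewhere. Together with (14) and (16), this gives
$$\frac\rho2=16\bar\varepsilon\ \ge\ \mathbb E\,\mathrm{gap}(\hat\pi)\ \ge\ 0.88\,\rho-Cd\eta^2\bar m .$$
Hence
$$\bar m\gtrsim\frac{\rho}{\theta\eta^3}\gtrsim\eta^{-2}\min\Big\{1,\frac{\eta^{\kappa-1}}\Gamma\Big\}.$$
Since $\eta$ is a constant multiple of $\bar\varepsilon^{1/\kappa}$, the right side is of order $m(\bar\varepsilon,\Gamma)$. Some member of the family has decision cost at least $\bar m$, which proves the theorem. ∎
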